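\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Simple Regret Proofs for Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gap-free regret bound of Lekang and Lamperski
for Thompson Sampling in Dueling Bandits. The expected regret equals the mean
of one of $A$ importance-weighted martingales, namely the one indexed by the
optimal action. Hoeffding's lemma and Jensen's inequality then bound it by
$\sqrt{AT\log A/2}$, for $A$ actions and time horizon $T$. This is the
original bound divided by $\sqrt A$. The proof uses no information theory and
no confidence sets, and it never examines how the posterior changes. The same
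argument covers Borda winners. We also derive the two other bounds of Lekang
and Lamperski from the classical exponential weights inequality, so that all
four of their theorems are proved in full.
\end{abstract}

\section{Introduction}

In Dueling Bandits \cite{YJ}, a learner repeatedly picks two actions and is
told only which of them won. Algorithms for this problem include Sparring
\cite{AKJ,DHSSZ,SG} and Dueling-EXP3 \cite{SKM}, as well as methods built on
Thompson Sampling \cite{Th}, such as Double Thompson Sampling \cite{WL} and
its Feel-Good counterpart \cite{LZG}. See \cite{OLO,AAW} for Thompson Sampling
in zero-sum games. Lekang and Lamperski \cite{LL} gave regret bounds, free of
any preference gap, for four dueling algorithms. We take the first of these,
on Thompson Sampling with Maximin winners, as their main theorem. Bayesian
bounds of this kind have been proved with confidence sets \cite{RV14,BL}, with
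the information ratio \cite{RV16,LS}, and with mirror descent \cite{ZL}. The
first method costs either a factor $\sqrt{\log T}$ or a delicate tail
estimate. The other two charge each round's regret to the movement of the
posterior, and then bound the total movement. We show that none of this is
needed. Our contributions are: (1) a half-page, self-contained proof of the
main theorem of \cite{LL}, with a smaller bound, (2) a proof of their Borda
theorem for Thompson Sampling from the same lemma, with a different weight,
and (3) brief proofs, by known methods, of their two theorems on exponential
weights.

\section{Background}

\subsection{Dueling Bandits}

There are $A\ge2$ actions. A hidden parameter $\theta$ is drawn from an
arbitrary prior. Given $\theta$, the outcome matrices
$X_1,\dots,X_T\in\{0,1\}^{A\times A}$ are independent and identically
distributed. They satisfy $X_t(j,i)=1-X_t(i,j)$ for $i\ne j$, and their mean
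$X=\E[X_t\mid\theta]$ satisfies
\begin{equation}\label{skew}
X(i,j)+X(j,i)=1\qquad\text{for all } i,j .
\end{equation}
At time $t$ the learner picks $(I_t,J_t)$ and sees $X_t(I_t,J_t)$. Its choice
uses only fresh randomness and the history
$H_t=(I_s,J_s,X_s(I_s,J_s))_{s<t}$. Therefore,
\begin{equation}\label{indep}
\text{given $H_t$, the pair $(I_t,J_t)$ is independent of $(\theta,X_t)$.}
\end{equation}
As in \cite{LL}, expectations for Thompson Sampling include the draw of
$\theta$. For the other two algorithms, $\theta$ and $X$ are fixed and unknown.

\subsection{Optimal Actions}

The Maximin and Borda winners are
\[
i^*_M\in\argmax_i\min_j X(i,j),\qquad
i^*_B\in\argmax_i\frac1A\sum_j X(i,j).
\]
We write $i^*$ for the one under discussion. Ties are broken by one fixed rule,
for true and sampled parameters alike, so $i^*$ is a function of $\theta$. (A
random rule can be made part of $\theta$.) This convention is implicit in the
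proofs of \cite{LL}, and the Maximin bound needs it. In a known
rock-paper-scissors game every action is a Maximin winner, yet playing rock
forever has linear regret against paper.

\subsection{Regret}

Let $g_t(i)=\frac1A\sum_jX_t(i,j)$. Three notions of regret appear in
\cite{LL}:
\begin{align*}
R^M_T&=\frac12\sum_{t=1}^T\big(X_t(i^*_M,I_t)+X_t(i^*_M,J_t)-2X_t(i^*_M,i^*_M)\big),\\
R^S_T&=\frac12\sum_{t=1}^T\big(X_t(i^*_M,I_t)+X_t(i^*_M,J_t)-2X_t(I_t,J_t)\big),\\
R^B_T&=\frac12\sum_{t=1}^T\big(2g_t(i^*_B)-g_t(I_t)-g_t(J_t)\big).
\end{align*}
Every algorithm below treats the two sides of the duel symmetrically. Given
$\theta$, the pair $(I_t,J_t)$ thus has the same law as $(J_t,I_t)$, and it is
independent of $X_t$. By \eqref{skew}, both $X_t(I_t,J_t)$ and $X_t(i^*,i^*)$
have mean $1/2$, and so
\begin{equation}\label{reg}
\E[R^M_T]=\E[R^S_T]=\sum_{t=1}^T\E\big[X_t(i^*_M,J_t)-\tfrac12\big],\qquad
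\E[R^B_T]=\sum_{t=1}^T\E\big[g_t(i^*_B)-g_t(I_t)\big].
\end{equation}

\section{Algorithms}

The algorithms and their numbering are those of \cite{LL}.

\subsection{Thompson Sampling}

Let $\mu_t(i)=\P(i^*=i\mid H_t)$. If a parameter is sampled from the
posterior, its winner has law $\mu_t$.

\paragraph{Algorithm 1 (Maximin).} Draw two independent posterior samples and
duel their Maximin winners. Given $H_t$, the actions $I_t$, $J_t$ and $i^*_M$
are then independent, each with law $\mu_t$.

\paragraph{Algorithm 2 (Borda).} With probability $\alpha$, duel a uniformly
random pair. Otherwise, duel the Borda winners of two independent posterior
samples. Given $H_t$, the pair $(I_t,J_t)$ has law
\[
\pi_t(i,j)=(1-\alpha)\,\mu_t(i)\mu_t(j)+\alpha/A^2 .
\]

\subsection{Exponential Weights}

For $\eta>0$, $0<\gamma<1$ and reward estimates $y_t(k)$, define
\begin{equation}\label{ew}
w_t(k)=\exp\Big(\eta\sum_{s=1}^{t}y_s(k)\Big),\qquad W_t=\sum_kw_t(k),\qquad
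p_t(k)=(1-\gamma)\frac{w_{t-1}(k)}{W_{t-1}}+\frac\gamma A .
\end{equation}

\paragraph{Algorithm 3 (SparringExp3.P).} Draw $I_t\sim p_t$ and $J_t\sim q_t$
independently. Here $p_t$ is given by \eqref{ew} with
\[
y_t(k)=\frac{X_t(k,J_t)\,\one(I_t=k)+\beta}{p_t(k)},
\]
and $q_t$ is defined in the same way, with $(p,I)$ and $(q,J)$ exchanged.

\paragraph{Algorithm 4 (Partial Monitoring Forecaster).} Draw
$I_t,J_t\sim p_t$ independently, where $p_t$ is given by \eqref{ew} with
\[
y_t(k)=\frac{X_t(k,J_t)\,\one(I_t=k)}{A\,p_t(k)\,p_t(J_t)} .
\]

\section{Theoretical Results}

Each theorem below implies the theorem with the same number in \cite{LL}.
Appendix A contains the complete proofs. We write $\kappa=e-2$.

\paragraph{Theorem 4.1} \textit{For every prior and every $T$, Algorithm 1
satisfies}
\[
\E[R^M_T]\ \le\ \sqrt{\tfrac12AT\log A}.
\]
The bound in \cite{LL} is $A\sqrt{\frac12T\log A}$. Our proof combines
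importance weighting, which \cite{ZL} used in Bayesian analysis, with the
textbook argument for the expected maximum of sub-Gaussian variables
\cite[Appendix A]{CL}.

\paragraph{Theorem 4.2} \textit{For every prior, every $T$ and every
$0<\alpha\le1$, Algorithm 2 satisfies}
\[
\E[R^B_T]\ \le\ \alpha T+\sqrt{\frac{AT\log A}{2\alpha}} .
\]
\textit{For $\alpha=cT^{-1/3}$, the right side is
$\big(c+\sqrt{A\log A/(2c)}\,\big)T^{2/3}$.}

\smallskip\noindent
In \cite{LL}, $2c$ is replaced by $c$ and $\alpha<1/2$ is required. The proof
reuses the lemma behind Theorem 4.1.

\paragraph{Theorem 4.3} \textit{Let $\beta=\sqrt{\log A/(AT)}$,
$\eta=0.95\,\beta$ and $\gamma=1.05\,A\beta$, and suppose that}
\[
T\ \ge\ \max\Big[4.41\,A\log A,\ \frac{0.95^2\log A}{0.1^2A}\Big].
\]
\textit{Then, for every $X$, Algorithm 3 satisfies}
\[
\E[R^S_T]\ \le\ 4.11\sqrt{AT\log A}.
\]
The bound in \cite{LL} is $4.2\sqrt{AT\log A}+\sqrt{AT/\log A}$. We apply the
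Exp3 argument of \cite{ACFS} directly to the biased estimates.

\paragraph{Theorem 4.4} \textit{Suppose that $T>\kappa A^2\log A$, and let}
\[
\eta=\kappa^{-1/4}\Big(\frac{\log A}{A^{2/3}\,T}\Big)^{3/4},\qquad
\gamma=\Big(\frac{\kappa A^2\log A}{T}\Big)^{1/4}.
\]
\textit{Then, for every $X$, Algorithm 4 satisfies}
\[
\E[R^B_T]\ \le\ 2\gamma T\ =\ 2\kappa^{1/4}A^{1/2}(\log A)^{1/4}\,T^{3/4}.
\]
This is the bound in \cite{LL}. The argument is that of Saha, Koren and Mansour
\cite{SKM}, who tune the same algorithm differently and reach order $T^{2/3}$.

\subsection{Comparison to State-of-the-Art}

The simplest earlier route to Theorem 4.1 that we know is the argument of Russo
and Van Roy \cite{RV16}, which \cite{LL} adapts. It expands the regret of a
round in conditional means, and the information gain in Kullback-Leibler
divergences. It compares the two by Pinsker's inequality and Cauchy-Schwarz. It
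then sums over time, using Cauchy-Schwarz again, the chain rule for mutual
information, and an entropy bound. If $J_t$ is treated as part of the
environment, that argument also saves the factor $\sqrt A$, so our contribution
is the proof rather than the rate. We keep one analytic ingredient, Hoeffding's
lemma, which is the dual form of Pinsker's inequality. The rest is replaced by
two one-line expectations, Jensen's inequality, and the fact that a sum of
positive terms is at least any one of them.

The work closest to ours is that of Zimmert and Lattimore \cite{ZL}. They
insert unbiased importance-weighted estimates into the Bayesian regret, and
they observe that shifting the estimates improves the constant. We use both
ideas. Their proof goes on to compare each posterior update with a mirror
descent step, bound the stability of that step, and sum Bregman divergences
along the posterior martingale. We drop these three steps. In their place, each
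action's error is compensated by its own squared weights, a device familiar
from Exp3.P \cite{ACFS}, \cite[Lemma 3.1]{BC}. The compensation may be huge for
an unlikely action, but it is paid only at $i^*$, and
$\E[1/\mu_t(i^*)]\le A$. We have not seen this argument for Thompson Sampling
elsewhere. The potential method remains more general, and for ordinary bandits
it can also remove the factor $\sqrt{\log A}$ \cite{LS,ZL}.

We claim no new technique for Theorems 4.3 and 4.4. For Theorem 4.3, the proof
in \cite{LL} follows \cite{BC} through a concentration lemma, a high
probability bound and a tail integral. All three can be omitted, because
$i^*_M$ is not random there. Our proof of Theorem 4.4 is no simpler than
\cite{SKM}, and is included to recover the stated constant.

The new proofs also avoid two faulty steps in \cite{LL}. The proof of Theorem
4.2 there treats $I_t$ and $J_t$ as conditionally independent, although they
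share the exploration coin. The proof of Theorem 4.4 there bounds
$-\frac\gamma A\sum_{t,i}g_t(i)$ above by $-\gamma T$, whereas $g_t\le1$ gives
the opposite inequality.

\section{Conclusion}

We have proved all four regret bounds of \cite{LL}, for the original algorithms
and hyperparameters, with equal or better constants. For Thompson Sampling, the
regret bound is a maximal inequality for $A$ martingales. This makes it
unnecessary to measure what the algorithm learns in each round.

\appendix
\section{Theoretical Results}

There are finitely many histories, actions and outcomes, so every expectation
below is a finite sum.

\subsection{Proof of Theorem 4.1}

Define the predicted outcomes and the observed prediction error by
\[
m_t=\E[X_t\mid H_t],\qquad \xi_t=X_t(I_t,J_t)-m_t(I_t,J_t).
\]

\paragraph{Lemma A.1} \textit{Let $a_t(1),\dots,a_t(A)$ be real weights
determined by $(H_t,I_t,J_t)$. If $V>0$ and $\E[a_t(i^*)^2]\le V$ for all $t$,
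then}
\[
S:=\sum_{t=1}^T\E[a_t(i^*)\,\xi_t]\ \le\ \sqrt{\tfrac12VT\log A}.
\]

\paragraph{Proof.} A Bernoulli variable $Y$ satisfies Hoeffding's lemma
\cite{Ho}: $\E[e^{s(Y-\E Y)}]\le e^{s^2/8}$ for all real $s$. (The logarithm of
the left side has value and slope zero at $s=0$. Its second derivative is a
Bernoulli variance, hence at most $1/4$.) For $\lambda>0$ and each fixed action
$i$, put
\[
Z_i=\prod_{t=1}^T\exp\Big(\lambda\,a_t(i)\,\xi_t-\frac{\lambda^2}{8}a_t(i)^2\Big).
\]
Condition on $(H_t,I_t,J_t)$. This fixes $a_t(i)$ and the first $t-1$ factors,
and by \eqref{indep} it leaves $\xi_t$ a centered Bernoulli variable. So the
$t$-th factor has conditional mean at most $1$, and hence $\E[Z_i]\le1$. By
$Z_{i^*}\le\sum_iZ_i$ and Jensen's inequality,
\[
\lambda S-\frac{\lambda^2}{8}VT\ \le\ \E[\log Z_{i^*}]
\ \le\ \log\E\Big[\sum_iZ_i\Big]\ \le\ \log A .
\]
Take $\lambda=\sqrt{8\log A/(VT)}$. \hfill$\blacksquare$

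\bigskip
For the theorem, let $a_t(i)=\one(I_t=i)/\mu_t(i)$, with $a_t(i)=0$ when
$\mu_t(i)=0$. Note that $\mu_t(i^*)>0$ almost surely. Given $H_t$, the action
$I_t$ has law $\mu_t$ and is independent of $(i^*,J_t,X_t)$. Averaging over
$I_t$ gives
\[
\E[a_t(i^*)\,\xi_t]=\E\big[X_t(i^*,J_t)-m_t(i^*,J_t)\big],\qquad
\E[a_t(i^*)^2]=\E\Big[\frac1{\mu_t(i^*)}\Big]\le A,
\]
where the inequality holds because $i^*$ has law $\mu_t$ given $H_t$. Also,
$i^*$ and $J_t$ are independent and identically distributed given $H_t$, and
$m_t(i,j)+m_t(j,i)=1$ by \eqref{skew}. Hence $\E[m_t(i^*,J_t)]=1/2$, and
\eqref{reg} shows that $\E[R^M_T]=S$. Apply Lemma A.1 with $V=A$.
\hfill$\blacksquare$

\subsection{Proof of Theorem 4.2}

Let $a_t(i)=\one(I_t=i)/(A\,\pi_t(i,J_t))$, and let
$b_t(i)=\frac1A\sum_jm_t(i,j)\in[0,1]$ be the predicted Borda score. Average
over $(I_t,J_t)$, using \eqref{indep} and $\pi_t\ge\alpha/A^2$:
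\[
\E[a_t(i^*)\,\xi_t]=\E\big[g_t(i^*)-b_t(i^*)\big],\qquad
\E[a_t(i^*)^2]=\E\Big[\sum_j\frac1{A^2\pi_t(i^*,j)}\Big]\le\frac A\alpha .
\]
By \eqref{indep} and $\P(I_t=i\mid H_t)\ge(1-\alpha)\mu_t(i)$,
\[
\E[g_t(I_t)]=\E[b_t(I_t)]\ \ge\ (1-\alpha)\,\E[b_t(i^*)]\ \ge\ \E[b_t(i^*)]-\alpha .
\]
So \eqref{reg} gives $\E[R^B_T]\le\alpha T+S$. Apply Lemma A.1 with
$V=A/\alpha$. \hfill$\blacksquare$

\subsection{Proof of Theorem 4.3}

This proof and the next use the standard inequality for exponential weights
\cite{ACFS}.

\paragraph{Lemma A.2} \textit{If $0\le\eta\,y_t(k)\le1$ for all $t,k$ in
\eqref{ew}, then every action $i$ satisfies}
\[
(1-\gamma)\sum_{t=1}^Ty_t(i)\ \le\ (1-\gamma)\frac{\log A}{\eta}
+\sum_{t=1}^T\sum_kp_t(k)\big(y_t(k)+\kappa\eta\,y_t(k)^2\big).
\]

\paragraph{Proof.} Use $\log u\le u-1$, and then $0\le e^x-1\le x+\kappa x^2$
for $x\in[0,1]$:
\[
\log\frac{W_t}{W_{t-1}}\le\sum_k\frac{w_{t-1}(k)}{W_{t-1}}\big(e^{\eta y_t(k)}-1\big)
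\le\frac{\eta}{1-\gamma}\sum_kp_t(k)\big(y_t(k)+\kappa\eta\,y_t(k)^2\big).
\]
The left sides sum to $\log(W_T/A)\ge\eta\sum_ty_t(i)-\log A$.
\hfill$\blacksquare$

\bigskip
The two conditions on $T$ say that $\gamma\le1/2$ and $\beta\le2/19$. Since
$p_t(k)\ge\gamma/A=1.05\beta$, we have
$\eta\,y_t(k)\le0.95(1+\beta)/1.05\le1$, so the lemma applies. Averaging over
$I_t$, and recalling that $\E[X_t(I_t,J_t)]=1/2$, gives
\begin{gather*}
\E[y_t(i^*)]\ge\E[X_t(i^*,J_t)],\qquad
\E\Big[\sum_kp_t(k)y_t(k)\Big]=\frac12+A\beta,\\
\E\big[p_t(k)y_t(k)^2\mid H_t\big]\le1+2\beta+\frac{\beta^2}{p_t(k)}
\le1+3\beta\le\frac{25}{19}.
\end{gather*}
The quadratic term of the lemma thus has mean at most
$\frac{25}{19}\kappa\eta A=1.25\,\kappa A\beta\le A\beta$ per round. Take
expectations in the lemma with $i=i^*$. By \eqref{reg}, $X_t\le1$ and
$\log A=A\beta^2T$,
\[
\E[R^S_T]\ \le\ \gamma T+\frac{\log A}{\eta}+2A\beta T
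=\Big(1.05+\frac1{0.95}+2\Big)A\beta T\ \le\ 4.11\sqrt{AT\log A}.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem 4.4}

The hypotheses give $\gamma<1$, $\kappa\eta=\gamma^3/A^2$ and
$(\log A)/\eta=\gamma T$. Since $p_t\ge\gamma/A$, we have
$\eta\,y_t(k)\le\eta A/\gamma^2=\gamma/(\kappa A)\le1$, so Lemma A.2 applies.
Let $g(k)=\frac1A\sum_jX(k,j)$. Averaging over $(I_t,J_t,X_t)$ gives
\[
\E[y_t(k)\mid H_t]=g(k),\qquad
\E\Big[\sum_kp_t(k)y_t(k)^2\ \Big|\ H_t\Big]\le\sum_{k,j}\frac1{A^2p_t(j)}\le\frac A\gamma .
\]
In particular, $\E[\sum_kp_t(k)y_t(k)]=\E[g(I_t)]=\E[g_t(I_t)]$. Take
expectations in the lemma with $i=i^*$. By \eqref{reg} and $g\le1$,
\[
\E[R^B_T]\ \le\ \gamma T+(1-\gamma)\gamma T+\frac{\gamma^2T}{A}\ \le\ 2\gamma T .
\]
\hfill$\blacksquare$

\end{document}
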